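# The BFGS Method along Geodesics: A Short Proof of Superlinear Convergence under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabay stated that the BFGS method along geodesics with Armijo stepsizes converges superlinearly whenever it converges to a nondegenerate minimum of a $\mathscr C^\sigma$ function, $\sigma\ge2$. We give a short, self-contained proof for every $\sigma\ge3$, and more generally when the Hessian satisfies a square Dini condition at the minimum. We assume that the steplengths tend to zero, which is automatic if the steps are shortest arcs. The proof uses one frame, translated in parallel along the iterates, and one inequality. Two examples show that neither the extra regularity nor the condition on the steps can simply be omitted; in particular, the original statement is false for $\sigma=2$. In that case, under the same condition on the steps, our argument gives superlinear convergence in the root sense.

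**Key Words.** Quasi-Newton methods, Riemannian manifolds, parallel translation, Armijo rule, superlinear convergence.

## 1. Introduction

We consider the problem

$$\min\{f(x)\mid x\in C\},\tag{1}$$

where $C$ is an $n$-dimensional manifold with a smooth Riemannian metric $\gamma$ and distance $\delta$, and $f$ is of class $\mathscr C^\sigma$, $\sigma\ge 2$. In Ref. 1, Gabay extended the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method to (1). His principal result, Theorem 4.7, asserts that iterates converging to a critical point $x^*$ with positive-definite Hessian satisfy

$$\lim_{k\to\infty}\delta(x^{k+1},x^*)/\delta(x^k,x^*)=0.\tag{2}$$

The argument is only outlined there, by reference to the Euclidean analyses of Powell (Ref. 2) and of Dennis and Moré (Ref. 3).

In $\mathbb R^n$, these analyses were shortened by Byrd and Nocedal (Ref. 4), who introduced the function $\psi(G)=\operatorname{tr}G-\log\det G$. They apply it to the BFGS matrices to obtain a linear rate, then to rescaled matrices to verify the criterion of Ref. 3. The same function underlies Griewank's root-superlinear rate under weak smoothness (Ref. 5) and the explicit rates of Refs. 6 and 7.

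Complete Riemannian proofs were given by Ring and Wirth (Ref. 8) and by Huang, Gallivan, and Absil (Refs. 9, 10). These are the works closest to ours, and they allow more general retractions and transports than we do. They compare the operator at $x^k$ with the Hessian at $x^*$ through a transport between these two points. Since transport depends on the path, each iteration produces an error around the triangle $x^*,x^k,x^{k+1}$, which has to be carried through the matrix estimates. A Riemannian form of the Dennis–Moré criterion then gives the rate. Among recent papers, Ref. 11 treats a modified method and assumes summable errors, while Ref. 12 avoids transports by running the method in a chart.

In this paper, no vector is ever transported from $x^*$ to an iterate. We translate one frame along the path of the method, so that the recursion becomes exactly the Euclidean one. Savas and Lim (Ref. 13) used such frames to implement the method on Grassmannians. They are also convenient for the analysis, because a parallel frame along a path of finite length has a limit, and this fact replaces all the triangle estimates. By normalizing the frame in advance, we also avoid rescaling the matrices, and a single inequality gives first the linear rate and then (2). We borrow $\psi$ and the counting of good iterations from Ref. 4. Our last estimate is the elementary half of the argument of Ref. 3. Everything needed from these papers is proved here.

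The statement in Ref. 1 cannot be proved exactly as printed, because it is false for $\sigma=2$. It also fails for $\mathscr C^\infty$ data if a step may follow a long geodesic that returns near its starting point. Section 2 states the theorem with the two corresponding qualifications, and Section 3 proves it. Section 4, on which the proof does not depend, contains the counterexamples.

## 2. Quasi-Newton Method along Geodesics

**2.1. The Iteration.** Fix $\alpha\in(0,\frac12)$. Given $x^k$ and a self-adjoint, positive-definite operator $G_k$ on the tangent space at $x^k$, set

$$p^k=-G_k^{-1}\nabla f(x^k),\qquad x^{k+1}=\exp_{x^k}(t_kp^k),\tag{3}$$

where $t_k$ is the first of the numbers $t=1,\frac12,\frac14,\dots$ that passes the Armijo test

$$f(\exp_{x^k}(tp^k))\le f(x^k)+\alpha t\,\gamma(\nabla f(x^k),p^k).\tag{4}$$

Let $\pi$ denote parallel translation along the accepted arc, and put

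$$s^k=\pi(t_kp^k),\qquad y^k=\nabla f(x^{k+1})-\pi\nabla f(x^k),\qquad \tilde G=\pi G_k\pi^{-1}.\tag{5}$$

The new operator is given by

$$G_{k+1}v=\tilde Gv-\frac{\gamma(\tilde Gs^k,v)}{\gamma(\tilde Gs^k,s^k)}\tilde Gs^k+\frac{\gamma(y^k,v)}{\gamma(y^k,s^k)}y^k.\tag{6}$$

A *run* is an infinite sequence for which the method is well defined: every $G_k$ is positive definite and no $x^k$ is critical. The initial point and operator are arbitrary.

**2.2. Convergence Theorem.** Write $\delta_k=\delta(x^k,x^*)$. Our first condition is

$$\|s^k\|_\gamma\to0.\tag{7}$$

Reference 1 identifies geodesics with shortest curves; see the discussion preceding its Proposition 3.3. On that reading, $\|s^k\|_\gamma=\delta(x^k,x^{k+1})$, and (7) holds for every convergent run. We assume nothing about rejected trial steps.

Next, fix a chart around $x^*$. Let $H(x)$ be the matrix in this chart of the Hessian form $(v,w)\mapsto\gamma(D_v\nabla f,w)$, and let $\omega(r)$ be the supremum of $\|H(x)-H(x^*)\|$ for $\delta(x,x^*)\le r$. Our second condition is that, for some $r_0>0$,

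$$\int_0^{r_0}\omega(r)^2\,\frac{dr}{r}<\infty.\tag{8}$$

It holds if the Hessian is Hölder continuous, and hence whenever $\sigma\ge3$.

**Theorem 2.1.** Let $f$ be of class $\mathscr C^2$. Consider a run that satisfies (7) and converges to a critical point $x^*$ with positive-definite Hessian.

(a) If (8) holds, in particular if $f$ is of class $\mathscr C^3$, then $t_k=1$ for all large $k$, and $\delta_{k+1}/\delta_k\to0$.

(b) Whether or not (8) holds, $\delta_k^{1/k}\to0$.

## 3. Proof of Superlinear Convergence

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm. The notation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

Let $U$ be a small closed ball about $x^*$, contained in the chart, on which the Hessian is positive definite. By (7), after discarding finitely many iterations, all accepted arcs lie in $U$. Taylor's formula at $x^*$ gives

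$$\varphi_k:=f(x^k)-f(x^*)\asymp\delta_k^2,\qquad\|\nabla f(x^k)\|_\gamma\asymp\delta_k.\tag{9}$$

By (4), $\varphi_k$ is decreasing.

**3.1. A Parallel Frame.** Translate an orthonormal basis at $x^0$ in parallel along the successive accepted arcs. In this frame, the Hessian matrices at the points $x^k$ are bounded and uniformly positive definite, so they have a positive-definite cluster point $A$. Multiply the frame by the constant matrix $A^{-1/2}$. We obtain a parallel frame $E_1,\dots,E_n$ in which *the identity is a cluster point of the Hessian matrices*.

Translate this frame also along each trial arc $t\mapsto\exp_{x^k}(tp^k)$, and let $F_k(t)$ be the matrix of the Hessian form at parameter $t$. The Gram matrix of a parallel frame is constant. Hence there are constants $m,M>0$ such that, at points of $U$,

$$mI\preceq F_k(t)\preceq MI.\tag{10}$$

From now on, we represent $p^k$ and $s^k$ by their coefficients in the frame. We represent the gradient $g^k=\nabla f(x^k)$ and $y^k$ by their scalar products with the $E_i$, and $G_k$ by the matrix with entries $\gamma(G_kE_i,E_j)$. The Euclidean norms of these columns are uniformly equivalent to the Riemannian norms. Parallel translation changes none of these components, so (3), (5), and (6) become

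$$G_kp^k=-g^k,\qquad s^k=t_kp^k,\qquad y^k=g^{k+1}-g^k,\tag{11}$$

$$G_{k+1}=G_k-\frac{G_ks^k(G_ks^k)^T}{\langle G_ks^k,s^k\rangle}+\frac{y^k(y^k)^T}{\langle y^k,s^k\rangle}.\tag{12}$$

Along the $k$th arc, the column representing the gradient has derivative $F_k(t)p^k$. Therefore

$$y^k=\bar F_ks^k,\qquad \bar F_k=\frac1{t_k}\int_0^{t_k}F_k(t)\,dt.\tag{13}$$

Put $q_k=\langle G_kp^k,p^k\rangle/|p^k|^2$. The function $t\mapsto f(\exp_{x^k}(tp^k))$ has initial slope $-q_k|p^k|^2$ and second derivative $\langle F_k(t)p^k,p^k\rangle$. By Taylor's formula, $t$ passes the test (4) whenever

$$t\max_{0\le\tau\le t}\|F_k(\tau)\|\le2(1-\alpha)q_k.\tag{14}$$

Note that $2(1-\alpha)>1$.

**3.2. The Basic Inequality.** Given $s,v$ with $\langle v,s\rangle>0$, write $v=qs+|s|b$, with $q>0$ and $b\perp s$, and define

$$D(s,v)=(q-1-\log q)+|b|^2/q.\tag{15}$$

Both terms are nonnegative, and two properties can be read from the formula.

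(P1) $D$ is bounded along a sequence if and only if $q\asymp1$ and $b$ is bounded. In that case, $|v|\asymp|s|$.

(P2) $D\to0$ if and only if $(q,b)\to(1,0)$, that is, $|v-s|/|s|\to0$. In that case, $D=O(|v-s|^2/|s|^2)$.

Set $d_k=D(s^k,G_ks^k)=D(p^k,-g^k)$. The corresponding value of $q$ is $q_k$.

**Lemma 3.1.** With $\psi(G)=\operatorname{tr}G-\log\det G$, we have, for every $N$,

$$\sum_{k<N}d_k\le\psi(G_0)+\sum_{k<N}D(s^k,y^k).\tag{16}$$

**Proof.** The first two terms on the right of (12) form a symmetric matrix $S$ with $Ss^k=0$. Both $G_k$ and $G_{k+1}$ equal $S+vv^T/\langle v,s^k\rangle$, with $v=G_ks^k$ and $v=y^k$, respectively. In an orthonormal basis beginning with $s^k/|s^k|$, we have $S=\operatorname{diag}(0,S_0)$, and

$$S+\frac{vv^T}{\langle v,s^k\rangle}=\begin{bmatrix}q&b^T\\ b&S_0+bb^T/q\end{bmatrix}.$$

This matrix has trace $q+|b|^2/q+\operatorname{tr}S_0$ and determinant $q\det S_0$. Hence

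$$\psi(G_{k+1})-\psi(G_k)=D(s^k,y^k)-d_k.$$

Sum over $k<N$, and use $\psi(G_N)\ge0$, which holds because $\lambda>\log\lambda$ for each eigenvalue $\lambda$. □

**3.3. Proof of Theorem 2.1.**

*Step 1. The path has finite length.* By (10), (13), and (P1), $D(s^k,y^k)$ is bounded. Thus (16) gives $\sum_{k<N}d_k\le KN$ for some $K$, and at least half of the indices $k<N$ satisfy $d_k\le2K$.

Along these indices, (P1) gives $q_k\asymp1$ and $|p^k|\asymp|g^k|\to0$. With finitely many exceptions, the whole trial arc $0\le t\le1$ therefore lies in $U$, and (14) yields $t_k\ge\min\{1,q_k/(2M)\}$. By (4) and (9),

$$\varphi_k-\varphi_{k+1}\ge\alpha t_kq_k|p^k|^2\ge c\,\varphi_k$$

for a constant $c\in(0,1)$. Since $\varphi_k$ also decreases at the other indices, $\varphi_N=O((1-c)^{N/2})$. Hence, for some $\theta\in(0,1)$,

$$\delta_k=O(\theta^k),\qquad|s^k|\le|g^{k+1}-g^k|/m=O(\theta^k).\tag{17}$$

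*Step 2. The frame converges.* Let $E$ be the matrix of the frame in the chart. It is bounded, and it solves the linear differential equation of parallel translation, whose coefficients are bounded on $U$. So $E$ is a Lipschitz function of arc length. By (17), it has a limit $E_*$, and $E=E_*+O(\theta^k)$ on the $k$th accepted arc.

The Hessian matrices $E^TH(x)E$ therefore converge. Their limit is $I$, by the choice of the frame. More precisely, for some $K'$,

$$\|\bar F_k-I\|=O\big(\theta^k+\omega(K'\theta^k)\big)\to0.\tag{18}$$

The same Lipschitz bound holds on trial arcs in $U$. Thus $F_k(t)\to I$, uniformly for $t\in[0,1]$, along any subsequence on which $p^k\to0$.

*Step 3. A small $d_k$ gives a superlinear step.* Consider any subsequence on which $d_k\to0$. By (P2), we have $q_k\to1$ and $g^k+p^k=o(|p^k|)$, so $p^k\to0$. By Step 2, (14) eventually holds with $t=1$. Then $t_k=1$, and (11) and (13) give

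$$g^{k+1}=(g^k+p^k)+(\bar F_k-I)p^k=o(|p^k|)=o(|g^k|).\tag{19}$$

By (9), $\delta_{k+1}/\delta_k\to0$ along the subsequence.

*Conclusion.* Suppose that (8) holds. Since $\omega$ is nondecreasing, comparison with the integral gives $\sum_k\omega(K'\theta^k)^2<\infty$, the sum being over large $k$. By (13), (18), and (P2), the right side of (16) is bounded. Hence $d_k\to0$, and Step 3 applies to the whole sequence. This proves (a).

Without (8), we still have $D(s^k,y^k)\to0$, so $\sum_{k<N}d_k=o(N)$. Given $\eta\in(0,1)$, there is a $\zeta>0$ such that

$$d_k\le\zeta\ \Longrightarrow\ \varphi_{k+1}\le\eta\varphi_k,\qquad\text{for all large }k;\tag{20}$$

otherwise some subsequence would contradict Step 3. All but $o(N)$ of the indices $k<N$ satisfy $d_k\le\zeta$. Thus $\limsup\varphi_N^{1/N}\le\eta$, which proves (b). □

**Remark 3.1.** In Euclidean space with a Lipschitz Hessian, even the linear rate can be bypassed. The frame is constant, so the Hessian matrices tend to $I$, and Step 3 and (20) are available at once. Moreover, $D(s^k,y^k)\le K\varphi_k$ for some $K$ and all large $k$. Take $\eta=\frac12$ in (20). For large $k$, either $d_k>\zeta\ge2K\varphi_k$ or $\varphi_k\le2(\varphi_k-\varphi_{k+1})$. In both cases,

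$$D(s^k,y^k)\le\tfrac12d_k+2K(\varphi_k-\varphi_{k+1}).$$

Inserting this in (16) gives $\sum d_k<\infty$, and (2) follows from Step 3.

## 4. Role of the Hypotheses

In both examples, we first prescribe a sequence obeying (11) and (12) with $t_k=1$, and then construct a problem that generates it. This is a familiar approach to BFGS counterexamples. See Dai (Ref. 14) for self-similar sequences, and Liu, Li, and Wen (Ref. 15) for interpolation by disjoint bumps. The manifolds are $\mathbb R^2$ and $\mathbb R^3$. Viewed as hyperplanes, they belong to the setting of Ref. 1, which allows any smooth metric.

**4.1. Continuity of the Hessian Is Not Enough.**

**Proposition 4.1.** For each $\alpha\in(0,\frac12)$, there exist a strongly convex $\mathscr C^2$ function on the Euclidean plane and a run converging to its minimum such that $\limsup\delta_{k+1}/\delta_k=\frac12$.

**Proof.** Given $g\ne0$ and a positive-definite $G$, a choice of the next gradient $g_+$ determines $s=-G^{-1}g$, $y=g_+-g$, and the update $G_+$. We use two kinds of moves.

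A *scaling* takes $g_+=\rho g$, with $0<|\rho|\le\frac12$. Then $y=(1-\rho)Gs$, and, if $u$ is a unit vector parallel to $g$,

$$G_+=G-\rho\,uu^T/\langle G^{-1}u,u\rangle.\tag{21}$$

A *turn* takes $g_+=\tau|g|u$, where $u$ is any unit vector and $\tau>0$ is small. Here $G_+$ does not depend on $|g|$, and $G_+\to G$ as $\tau\to0$. Both moves have $\langle y,s\rangle>0$, and so preserve positive definiteness.

Suppose that $\|G-I\|\le\varepsilon$, with $\varepsilon$ small. We construct a finite cycle of moves; the constants in $O(\varepsilon)$ are absolute. Let $e_1,e_2$ be the standard basis and $T=\operatorname{diag}(1,2)$. Choose pairwise independent unit vectors $u_1,u_2,u_3$ within $\varepsilon$ of $e_1$. The matrices $u_iu_i^T$ span the symmetric $2\times2$ matrices, so we can write

$$T-G=\sum_ic_iu_iu_i^T.$$

Pass from $G$ to $T$ by adding the nonzero terms $(c_i/N)u_iu_i^T$ cyclically, $N$ times each. For large $N$, every intermediate matrix $B$ is within $\varepsilon$ of the segment $[G,T]$. It is therefore positive definite and satisfies $B^{-1}u_i=u_i+O(\varepsilon)$ for each $i$. By (21), each addition is a scaling in the direction $u_i$, with $0<|\rho|\le\varepsilon$ if $N$ is large enough. On reaching $T$, make one more scaling, with $u=e_2$ and $\rho=\frac12$. For this move, $s=-g/2$ and $G_+=I$.

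Now fix $N$ and the factors $\rho$, and insert before each scaling a turn to the required direction. As $\tau\to0$, the finitely many resulting matrices tend to those just described. For small $\tau$, the cycle therefore ends within $\varepsilon/2$ of $I$, and each move satisfies

$$g_+=\beta g+O(\varepsilon|g|),\qquad s=(\beta-1)g+O(\varepsilon|g|),$$

where $\beta=\frac12$ for the last move and $\beta=0$ for the others.

Concatenate cycles with parameters $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$. We obtain $0<|g^{k+1}|\le|g^k|/2$ and

$$g^{k+1}=\beta_kg^k+o(|g^k|),\qquad s^k=(\beta_k-1)g^k+o(|g^k|),\tag{22}$$

with $\beta_k\in\{0,\frac12\}$ and $\beta_k=\frac12$ infinitely often. In particular, $y^k-s^k=o(|g^k|)$. Put $x^k=-\sum_{j\ge k}s^j$. The geometric decay of $|g^j|$ gives

$$r^k:=g^k-x^k=\sum_{j\ge k}(s^j-y^j)=o(|g^k|).$$

Thus $0<|x^{k+1}|\le0.6|x^k|$ for $k\ge k_0$, and the discs of center $x^k$ and radius $|x^k|/5$ are disjoint. Let $\chi$ be smooth, supported in the unit disc, and equal to $1$ near $0$. Define

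$$f(x)=\tfrac12|x|^2+\sum_{k\ge k_0}\chi\!\left(\frac{5(x-x^k)}{|x^k|}\right)\langle r^k,x-x^k\rangle.$$

The derivatives of order $j=0,1,2$ of the $k$th term are $o(|x^k|^{2-j})$. Hence $f$ is $\mathscr C^2$, with zero gradient and identity Hessian at $0$, and it is strongly convex if $k_0$ is large. Also, $\nabla f(x^k)=g^k$ and $f(x^k)=|x^k|^2/2$. By (22),

$$\frac{f(x^k)-f(x^{k+1})}{-\langle g^k,s^k\rangle}=\frac{1+\beta_k}{2}+o(1).$$

For $k_0$ large, this ratio exceeds $\alpha$, so every unit step is accepted and $(x^k,G_k)_{k\ge k_0}$ is a run. Finally, $|x^{k+1}|/|x^k|=\beta_k+o(1)$. □

**4.2. Long Geodesic Steps.**

**Proposition 4.2.** There exist a smooth metric on $\mathbb R^3$, Euclidean near $0$, and a run for $f(x)=|x|^2/2$ that converges to $0$, such that $\delta_{k+1}/\delta_k$ has a positive limit.

**Proof.** We first work in the plane. Let

$$L=\frac1{27}\begin{bmatrix}15&-3\\-2&-23\end{bmatrix},\qquad\kappa=\frac{13}{18},$$

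$$g^k=-L^ke_1,\qquad s^k=\kappa^k(L^T)^{-k}e_1,\qquad G_k=\kappa^{-k}L^k(L^T)^k.$$

Then $G_ks^k=-g^k$, and $y^k=L^ky^0$ with $y^0=(4/9,\,2/27)^T$. For $k=0$, both sides of (12) equal

$$\begin{bmatrix}4/9&2/27\\2/27&82/81\end{bmatrix}.$$

Multiplying by $\kappa^{-k}L^k$ on the left and by $(L^T)^k$ on the right gives (12) for all $k$.

The eigenvalues of $L$ are $\lambda=(-4-\sqrt{367})/27\approx-0.858$ and $\mu=(-4+\sqrt{367})/27\approx0.561$. They satisfy

$$0<\mu<\kappa<\lambda^2<1.$$

Since $e_1$ is an eigenvector of neither $L$ nor $L^T$, we have $|g^k|\sim a|\lambda|^k$ and $|s^k|\sim a'(\kappa/\mu)^k$, with $a,a'>0$. For the same reason, the lines $\mathbb Rs^k$ are distinct and converge to a line different from all of them. For large $k$,

$$\tfrac12|g^k|^2-\tfrac12|g^{k+1}|^2\ge\kappa^k=-\langle g^k,s^k\rangle.\tag{23}$$

Also, $y^k$ is not parallel to $s^k$ for large $k$, because $\langle y^k,s^k\rangle=\frac49\kappa^k=o(|y^k||s^k|)$.

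Regard the plane as a subspace of $\mathbb R^3$, and set $x^k=g^k$ for $k\ge k_0$, with $k_0$ large. Let $\ell_k$ and $\ell_k'$ be the two distinct lines parallel to $s^k$ through $x^k$ and $x^{k+1}$. Let $Z_k$ be the closure of the union of all $\ell_j,\ell_j'$ with $j\ne k$. It consists of these lines and one limit line, so it meets $\ell_k\cup\ell_k'$ in a countable set. Define the disjoint open sets

$$V_k=\{x\in\mathbb R^3\mid k<|x|<k+1\}\setminus Z_k.$$

Choose a smooth embedded curve $c_k:[0,|s^k|]\to\mathbb R^3$ in three parts. It first follows $\ell_k$ from $x^k$ to a point of $V_k$, with velocity $s^k/|s^k|$. It then passes above the plane, within $V_k$, to a point of $\ell_k'$. Finally, it follows $\ell_k'$ to $x^{k+1}$, again with velocity $s^k/|s^k|$. The prescribed duration is possible because the straight parts have length $O(k)$, the speed on the middle part is free, and $|s^k|$ grows exponentially.

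Complete $\dot c_k$ to a smooth frame $(\dot c_k,v,w)$ that equals one fixed orthonormal frame on both straight parts. The map

$$(t,z_1,z_2)\mapsto c_k(t)+z_1v(t)+z_2w(t)$$

embeds a thin tube and is a Euclidean isometry along each straight part. Push the flat metric forward by this map, and join it to the Euclidean metric by a cutoff equal to $1$ near the curve. This changes the metric only on a compact subset of $V_k$. It makes $c_k$ a unit-speed geodesic along which the frame is parallel.

These changes are locally finite, and the $k$th one meets no other curve $c_j$. Together they define a smooth metric for which $\exp_{x^k}(s^k)=x^{k+1}$ and translation along $c_k$ is the identity. By (23), unit steps pass the test (4). Hence the points $x^k$, with the operators $\operatorname{diag}(G_k,1)$, form a run, and $\delta_{k+1}/\delta_k\to|\lambda|$. □

## 5. Conclusions

In a frame translated along the iterates, the superlinear convergence of Gabay's method follows from inequality (16) and Taylor's formula. Bounded terms on the right of (16) give a path of finite length. The frame then converges, and, under (8), the same terms become summable. No curvature estimate or Wolfe condition is needed.

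For runs whose steplengths tend to zero, this proves Theorem 4.7 of Ref. 1 for every $\sigma\ge3$, and for $\mathscr C^2$ functions satisfying (8). For general $\mathscr C^2$ functions, the quotient rate can fail, while the root rate remains valid. We have not shown that (8) is the weakest sufficient condition.
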